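\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\ECTL}{\textsf{EC\_TL}}
\newcommand{\NMITL}{\textsf{NMITL}$_{(0,\infty)}$}
\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\VPA}{\textsf{VPA}}
\newcommand{\VPTA}{\textsf{VPTA}}
\newcommand{\EXP}{\textsc{Exptime}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\gl}{\mathsf{g}}
\newcommand{\ab}{\mathsf{a}}
\newcommand{\ca}{\mathsf{c}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\Before}{\mathrm{Before}}
\newcommand{\After}{\mathrm{After}}

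\title{Controller Synthesis for One-Sided\\ Timed Context-Free Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logics \ECNTL\ and \NMITL\ of Bozzelli, Murano and Peron express
dense-time requirements on recursive programs. We ask for which timing
constraints one can decide whether a controller of a visibly pushdown timed
automaton (\VPTA) can enforce a formula, over infinite timed words and with no
bound on the resources of the controller. Call a formula \emph{one-sided} if
its timing constraints, read with their polarity, are all upper bounds or all
lower bounds. Subformulas using only global past modalities are exempt, and
the plant may compare its clocks with rational constants in both directions.
We prove that control against one-sided formulas is 3\EXP-complete, and
2\EXP-complete for plants without a stack, as in the untimed case. If a
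controller exists, then one with finitely many clocks and an untimed stack
exists, even though some of these formulas are recognized by no deterministic
\VPTA. Decidability extends to monadic second-order logic on nested words with
distance bounds of a single polarity. Conversely, one upper and one lower
bound with positive constants, on any event-clock modalities other than the
global recorder, make control of \VPTA\ undecidable. This classifies all
fragments of \ECNTL\ generated by sets of possibly negated event-clock tests
on propositions.
\end{abstract}

\section{Introduction}

\emph{Controller synthesis} asks for a strategy that makes an open system meet
its specification whatever the environment does. For untimed recursive systems
the problem is well understood. Games on visibly pushdown automata
(\VPA)~\cite{AM04} with objectives in the logic \CARET~\cite{AEM04} are
3\EXP-complete~\cite{LMS04}.

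Bozzelli, Murano and Peron~\cite{BMP18} combined \CARET\ with the event-clock
logic \ECTL~\cite{RS99}. Their logic \ECNTL, and the equally expressive
\NMITL, measure time along the whole computation, along the local computation
of a procedure, and along the call stack. A formula can thus depend on the
timestamps of unboundedly many pending calls. Model checking is nevertheless
decidable, because every formula translates into a visibly pushdown timed
automaton (\VPTA), whose stack holds no timestamps. Like the untiming of the
stack of dense-timed pushdown automata~\cite{AAS12,CL15}, this translation
guesses the future. A controller cannot guess. So we ask: \emph{for which
timing constraints of \ECNTL\ is control decidable, and does a controller then
need timestamps on its stack?}

\medskip\noindent\textbf{Real-time controller synthesis.}
Most known answers are negative, even without a stack. Synthesis is
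undecidable for nondeterministic timed automata~\cite{DM02}, already with one
clock~\cite{LLPP26}. It is undecidable for metric temporal logic~\cite{BBC06},
for \ECTL~\cite{DGRR09}, and for small fragments of metric interval temporal
logic~\cite{BEGHMS16}. Decidability has been recovered by fixing the clocks
and constants of the controller~\cite{DM02,BEGHMS16}, by bounding
variability~\cite{NP10}, or by bounding time~\cite{JORW11}. For intervals that
start at $0$ or are unbounded, a sound but incomplete method is given
in~\cite{BDLL14}. The closest exact result without such bounds is due to Doyen
et al.~\cite{DGRR09}: realizability is 2\EXP-complete for \LTL\ whose atoms are
\emph{past} formulas of \ECTL. Games are known to be undecidable for recursive
timed automata~\cite{TW10}, but that model can freeze clocks during a call,
which neither \VPTA\ nor \ECNTL\ can do.

\medskip\noindent\textbf{Our contribution.}
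The three requirements that motivate \ECNTL\ in~\cite{BMP18} are timed total
correctness, local bounded response and timed stack inspection. All three are
\emph{deadlines}: shortening a time distance cannot falsify them. This
monotonicity turns out to be what matters for control. We call a formula
\emph{one-sided} if it imposes only deadlines or only minimal delays, apart
from subformulas that use only global past modalities. Our results, all over
infinite timed words, are the following (see Table~\ref{tab}).
\begin{itemize}
\item Control of \VPTA\ against one-sided formulas is 3\EXP-complete, and
2\EXP-complete without a stack (Theorem~\ref{thm:main}). The stack-free case
adds arbitrarily nested one-sided future timed modalities to the specifications
of~\cite{DGRR09}, at the same complexity.
\item For these formulas, finitely many clocks and an untimed stack suffice
for a controller. They do not always suffice to recognize the formula
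deterministically (Proposition~\ref{prop:det}).
\item Decidability extends to monadic second-order logic (\MSO) on nested
words with distance bounds that occur only positively, or only negatively
(Theorem~\ref{thm:mso}).
\item For fragments generated by event-clock tests on propositions,
one-sidedness is also necessary for decidability, when plants may use rational
constants (Theorem~\ref{thm:dich}). In particular, the decidability result
of~\cite{DGRR09} fails for the abstract and for the caller past modality.
\end{itemize}

\begin{table}[t]
\centering
\caption{The control problem. Entries without a citation are proved here.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Specification & Plant & Result\\
\hline
\CARET & untimed, with stack & 3\EXP-complete \cite{LMS04}\\
\LTL\ over global past formulas & no stack & 2\EXP-complete \cite{DGRR09}\\
\ECTL & no stack & undecidable \cite{DGRR09}\\
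one-sided formulas & no stack & 2\EXP-complete\\
one-sided formulas & \VPTA & 3\EXP-complete\\
one-sided \MSO & \VPTA & decidable\\
any set of tests that is not one-sided & \VPTA & undecidable\\
\hline
\end{tabular}
\end{table}

The decision procedure lets each player move next to one end of a clock
region. This idea comes from time-optimal control~\cite{AsM99,JT07}, where it
optimizes one quantity, the time to reach a target. Our key lemma shows that
such moves optimize, relative to integer thresholds, the distances between
\emph{all pairs} of positions at once. Symbolic plays are used as
in~\cite{DM02}, and polarity restrictions are familiar from parametric
\LTL~\cite{AELP01}. The undecidability proof follows~\cite{BBC06,BEGHMS16} in
letting the environment challenge the simulation of a queue. Here the queue is
laid out on the call stack.

\section{Preliminaries}

We fix a finite set of propositions containing $\call$, $\ret$ and
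$\mathit{int}$. A letter is a set of propositions containing exactly one of
these three, which makes it a call, a return or an internal letter. A
\emph{timed word} is an infinite sequence $(a_0,\tau_0)(a_1,\tau_1)\ldots$ of
letters with non-negative real timestamps that are non-decreasing and
unbounded. We put $\tau_{-1}=0$. The symbol $\prec$ ranges over $\{<,\le\}$.

\medskip\noindent\textbf{Paths and logics.}
Calls and returns are matched like brackets. The \emph{abstract successor} of a
call is its matching return, if there is one. That of any other position $i$ is
$i+1$, unless $i+1$ is a return. The \emph{caller} of $i$ is the last call
before $i$ that is unmatched or matched after $i$. Position $i$ has three
paths: the \emph{global} path ($\gl$) of all positions, the \emph{abstract}
path ($\ab$), which is the maximal chain of abstract successors through $i$,
and the \emph{caller} path ($\ca$), which consists of $i$ and its iterated
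callers.

The \emph{untimed modalities} are those of \CARET: next and until on global and
abstract paths, and previous and since on all three. We write $\Diamond^d$ and
$\Box^d$ for eventually and always on the path $d$. Intervals $I$ are non-empty
and have endpoints in $\mathbb N\cup\{\infty\}$. The logic \ECNTL\ adds
$\rhd^{\gl}_I,\rhd^{\ab}_I,\lhd^{\gl}_I,\lhd^{\ab}_I,\lhd^{\ca}_I$ to \CARET.
The formula $\rhd^d_I\varphi$ holds at $i$ if the $d$-path of $i$ has a
position $j>i$ satisfying $\varphi$, and $\tau_j-\tau_i\in I$ for the first
such $j$. The modality $\lhd^d_I$ is its mirror image.

The logic \NMITL\ has instead the strict timed until $\mathsf U^d_I$
($d\in\{\gl,\ab\}$) and since $\mathsf S^d_I$ ($d\in\{\gl,\ab,\ca\}$), where
$I$ is non-singular and contains $0$ or is unbounded. The formula
$\varphi\,\mathsf U^d_I\,\psi$ holds at $i$ if $\psi$ holds at some $j>i$ on
the path with $\tau_j-\tau_i\in I$, and $\varphi$ holds on the path strictly
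between $i$ and $j$. A timed word is a model of a formula that holds at
position $0$. The size $|\varphi|$ counts constants in binary.

\medskip\noindent\textbf{Automata and regions.}
A \VPTA\ has finitely many states, clocks and stack symbols. A transition reads
a letter, checks a conjunction of comparisons of clocks with constants, and
resets some clocks. It pushes a symbol on a call, pops one on a return (or
reads the bottom marker), and ignores the stack on an internal letter. Clocks
are $0$ at time $0$. A \VPA\ is a \VPTA\ without clocks, read on untimed words.

Fix an integer $K\ge1$. The \emph{class} of a real $d\ge 0$ is
$\cl d=\min(\lfloor d\rfloor+\lceil d\rceil,\,2K+1)$. Thus
$\cl d\le\cl{d'}$ iff $d'\prec k$ implies $d\prec k$, for both choices of
$\prec$ and all $k\in\{0,\ldots,K\}$. The \emph{box} of a clock valuation is
the vector of the classes of its clocks. Boxes are ordered pointwise. The
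\emph{region} of a valuation consists of its box and the order of the
fractional parts of the clocks that are at most $K$.

We use the following standard facts~\cite{AD94}. There are
$2^{O(m\log(mK))}$ regions over $m\ge2$ clocks. Resets map regions to regions.
As time elapses, a valuation traverses a finite \emph{chain} of regions that
depends only on its own region. The boxes strictly increase along this chain,
since differences of clocks stay constant.

We rely on two published theorems.

\begin{theorem}[{\cite[Theorem 4 and Lemma 1]{BMP18}}]\label{thm:bmp}
From a formula $\varphi$ of \ECNTL\ or \NMITL\ one can construct in
exponential time a B\"uchi \VPTA\ that accepts exactly the models of $\varphi$.
It has $O(|\varphi|)$ clocks and natural constants of $O(|\varphi|)$ bits.
\end{theorem}

In a \emph{letter game}, each round consists of a choice $u$ of the first
player and a choice $v$ of the second, from finite sets. The pair $(u,v)$ is a
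call, a return or an internal letter according to $v$. The first player wins if
the resulting infinite word belongs to a given language. These are special
visibly pushdown games: spell $(u,v)$ as two letters, the first one internal.

\begin{theorem}[\cite{LMS04}]\label{thm:lms}
For a letter game whose winning language is given by a nondeterministic B\"uchi
\VPA, one can decide in doubly exponential time whether the first player wins.
If so, one can construct a winning strategy implemented by a deterministic
pushdown transducer.
\end{theorem}

\section{Visibly pushdown timed games}

A \emph{plant} $\A$ is a \VPTA\ with one initial state and no acceptance
condition, whose transitions are divided into \emph{controllable} and
\emph{uncontrollable} ones. Its constants are rationals, written in binary.
Multiplying all constants of the plant and of the specification by a common
denominator makes them natural, at polynomial cost. A plant is
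\emph{stack-free} if it has only internal transitions, and \emph{turn-based} if
no state has outgoing transitions of both kinds.

A \emph{move} is a pair $(\delta,t)$ of a transition and an absolute time. A
\emph{run} is a finite or infinite sequence
$\pi=(\delta_0,\tau_0)(\delta_1,\tau_1)\ldots$ of moves that $\A$ can perform
from its initial configuration. Its \emph{trace} replaces each transition by
its letter. A move is \emph{enabled} after a finite run if it extends that run.

\begin{definition}
Let $W$ be a set of timed words. The game $G(\A,W)$ is played by Controller
(she) and Environment (he), who build a run in rounds.
\begin{enumerate}
\item Controller \emph{proposes} an enabled controllable move $(\delta,t)$ or
\emph{passes}. She may pass only if some uncontrollable move is enabled. If she
can do neither, she loses.
\item Environment executes either the proposal or an enabled uncontrollable
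move $(\delta',t')$ with $t'\le t$. After a pass he executes any enabled
uncontrollable move.
\end{enumerate}
If time diverges, Controller wins iff the trace is in $W$. If time converges,
she wins iff only finitely many executed moves are controllable.
\end{definition}

The treatment of convergent plays follows~\cite{AFHMS03}. Strategies are
arbitrary functions of the history. The \emph{control problem} asks, given $\A$
and a formula $\varphi$, whether Controller has a winning strategy when $W$ is
the set of models of $\varphi$.

A \emph{clocked pushdown controller} is a deterministic pushdown transducer
with a finite stack alphabet and finitely many private clocks. After each round
it reads the executed transition and the region of its clocks, and resets some
of them. Before each round it outputs either a pass, or a controllable
transition and a region on the chain of its current region. The transition may
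be proposed at any time at which the clocks lie in that region. The controller
is winning if all plays obtained in this way are won. Regions are taken after
the constants have been made natural.

\section{One-sided formulas}

\begin{definition}\label{def:sided}
The \emph{deadline formulas} and the \emph{delay formulas} form the least two
classes with the following properties.
\begin{enumerate}
\item Both contain $\top$ and the propositions, and both are closed under
disjunction and the untimed modalities. The negation of a formula of either
class belongs to the other.
\item If $0\in I$, deadline formulas are closed under $\rhd^d_I$, $\lhd^d_I$,
$\mathsf U^d_I$ and $\mathsf S^d_I$. If $I$ is unbounded, delay formulas are
closed under $\mathsf U^d_I$ and $\mathsf S^d_I$.
\item For a proposition $p$, the formulas $\rhd^d_Ip$ and $\lhd^d_Ip$ are
deadline formulas if $\inf I=0$, and delay formulas if $\sup I\in\{0,\infty\}$.
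\end{enumerate}
A \emph{global past formula} is an \ECNTL\ formula whose only modalities are
global previous, global since and $\lhd^{\gl}_I$, with arbitrary intervals. A
\emph{one-sided formula} is a deadline or delay formula of \ECNTL\ or of
\NMITL\ in which propositions may be replaced by global past formulas.
\end{definition}

The three sample requirements of~\cite{BMP18} are deadline formulas. One of
them is the stack-inspection property
$\Box^{\gl}((\call\wedge p_A)\to\lhd^{\ca}_{[0,k]}p_B)$. Deadlines may be
nested, and may be combined with assumptions on the global past. For instance,
the following formula is one-sided:
\[
\Box^{\gl}\bigl(p\to\neg\lhd^{\gl}_{[1,2]}p\bigr)\ \to\
\Box^{\gl}\Bigl(p\to\bigl(\lhd^{\ca}_{[0,3]}s\ \vee\
\rhd^{\ab}_{[0,5]}(q\wedge\rhd^{\gl}_{[0,2)}r)\bigr)\Bigr).
\]

\noindent\textbf{Expressiveness results.}
The control problem for deadlines cannot be solved by translating them into
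deterministic \VPTA. The argument is the usual one for clocks.

\begin{proposition}\label{prop:det}
No deterministic \VPTA\ recognizes the deadline formula
$\Box^{\gl}(q\to\lhd^{\ca}_{[0,1]}\call)$, under any acceptance condition that
depends only on the sequence of transitions.
\end{proposition}
\begin{proof}
Let the automaton have $m$ clocks and constants that are multiples of $1/N$.
Give it calls at times $0<s_1<\dots<s_{m+1}<1/N$. The transitions it takes do
not depend on the exact times. Afterwards, some $s_i$ is not the last reset
time of any clock. Continue with $m+1-i$ returns and one internal letter, all
at time $s_i+1$, and then with a divergent sequence of internal letters. Let
$q$ hold only at the first internal letter. This word is a model. Moving only
the $i$th call slightly earlier gives a non-model on which the automaton takes
the same transitions.
\end{proof}

We use monotonicity instead. Let $w,w'$ be finite or infinite timed sequences
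with timestamps $\tau_i$ and $\tau'_i$. Write $w\sqsubseteq w'$ if they have
the same untimed part and, for all $-1\le i<j$,
\[
\cl{\tau_j-\tau_i}\le\cl{\tau'_j-\tau'_i}
\qquad\text{and}\qquad
(\tau_j=\tau_i\iff\tau'_j=\tau'_i).
\]
A set of timed words is \emph{$K$-monotone} if it is downward closed or upward
closed under $\sqsubseteq$. It then remains so for every larger $K$.

\begin{lemma}\label{lem:mono}
Let $K$ bound the constants of a formula. Its set of models is downward closed
if it is a deadline formula, and upward closed if it is a delay formula.
\end{lemma}
\begin{proof}
Let $w\sqsubseteq w'$. We show by induction that, at each position, the truth
of a deadline formula passes from $w'$ to $w$, and that of a delay formula from
$w$ to $w'$. The two words have the same paths, which settles clause~1. Let $d$
and $d'$ be the distances between the same two positions in $w$ and $w'$. If
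$\inf I=0$, then $d'\in I$ implies $d\in I$. If $\sup I\in\{0,\infty\}$, then
$d\in I$ implies $d'\in I$. This settles clause~3. It also settles
$\mathsf U^d_I$ and $\mathsf S^d_I$, which are monotone in their arguments.
Finally, if $0\in I$, then $\rhd^d_I\varphi$ and $\lhd^d_I\varphi$ have the
same meaning as $\top\,\mathsf U^d_I\,\varphi$ and
$\top\,\mathsf S^d_I\,\varphi$.
\end{proof}

\subsection{Decision procedures for one-sided formulas}

Fix a plant $\A$ with natural constants at most $K$, and a $K$-monotone set
$W$. We reduce $G(\A,W)$ to a letter game.

We first add two clocks, which does not change the game. The first is reset by
every transition. The second is reset exactly when a transition finds it to be
at least $1$. To arrange this, split each transition in two, and call the copy
that resets the second clock a \emph{tick}. Time diverges in a run iff the run
has infinitely many ticks. Let $X$ be the resulting set of clocks.

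\medskip\noindent\textbf{Early and late times.}
Consider a run with timestamps $\tau_0,\ldots,\tau_{n-1}$. At a time
$t\ge\tau_{n-1}$, a clock has value $t-\tau_r$, where $r\ge-1$ is the position
of its last reset. The \emph{box of $t$} is the box of this valuation of $X$.
A \emph{cell} is a maximal set of times with the same box. If some entry of the
box is even, the cell is a single point. Otherwise it is an intersection of
open intervals, one for each clock, and hence an open interval. (The first
added clock accounts for the constraint $t\ge\tau_{n-1}$.)

A time $t$ is \emph{early} if $\cl{t-\tau_i}\le\cl{u-\tau_i}$ for all $u$ in
its cell and all $-1\le i<n$. It is \emph{late} if the reverse inequalities
hold. Here $i$ ranges over the whole past, including positions that no clock
remembers. The finitely many functions $t\mapsto\cl{t-\tau_i}$ are
non-decreasing and have finite range. Hence the early times form a non-empty
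initial segment of each cell, and the late times a non-empty final segment.

The \emph{skeleton} of a run is the sequence of pairs $(\delta_n,b_n)$, where
$b_n$ is the box of $\tau_n$ before the resets of $\delta_n$. The next lemma is
the core of the reduction.

\begin{lemma}\label{lem:key}
Let $\pi$ and $\pi'$ be runs with the same skeleton and with timestamps
$\tau_0,\ldots,\tau_n$ and $\tau'_0,\ldots,\tau'_n$. Suppose that
$\pi\sqsubseteq\pi'$ holds after removing the last move of both. If $\tau_n$ is
early in $\pi$, or $\tau'_n$ is late in $\pi'$, then $\pi\sqsubseteq\pi'$.
\end{lemma}
\begin{proof}
The skeleton records which delays are zero, so only the classes need to be
compared. Let $r<n$ be the position of the last reset, before round $n$, of
some clock of $X$. It is the same in both runs. We claim that for $-1\le i<n$
and all integers $h$ with $|h|\le K$,
\begin{equation}\label{eq:transfer}
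\tau'_r-\tau'_i\prec h\quad\Longrightarrow\quad\tau_r-\tau_i\prec h.
\end{equation}
This is trivial for $i=r$, and follows from the hypothesis for $i<r$. If $i>r$,
the clock has values $\tau_i-\tau_r$ and $\tau'_i-\tau'_r$ in round $i$. The
boxes of that round agree, so these values compare in the same way with $-h$.
This proves the claim.

Now assume $\tau'_n-\tau'_i\prec m$, where $-1\le i<n$ and $0\le m\le K$. We
must show $\tau_n-\tau_i\prec m$. Let $C$ and $C'$ be the cells of $\tau_n$ and
$\tau'_n$. They have the same box, so both are points or both are open.

\emph{Case 1: the cells are points.} Some clock, last reset at $r$, has the
same integer value $k\le K$ in both runs. So $\tau_n=\tau_r+k$ and
$\tau'_n=\tau'_r+k$, and we apply~\eqref{eq:transfer} with $h=m-k$.

\emph{Case 2: the cells are open and $\tau_n$ is early.} The left end of $C$ is
$\tau_r+k$ for some clock, last reset at $r$, whose class is $2k+1$, with
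$0\le k\le K$. Since the boxes agree, $\tau'_n>\tau'_r+k$. Hence
$\tau'_r-\tau'_i<m-k$, and~\eqref{eq:transfer} gives $\tau_r+k-\tau_i<m$. So
some $t\in C$ satisfies $t-\tau_i<m$. As $\tau_n$ is early, $\tau_n-\tau_i<m$.

\emph{Case 3: the cells are open and $\tau'_n$ is late.} Every $t\in C'$
satisfies $t-\tau'_i\le m$, so $C'$ is bounded. Its right end is $\tau'_r+k$
for some clock, last reset at $r$, whose class is $2k-1$, with $1\le k\le K$.
Then $\tau'_r-\tau'_i\le m-k$, and~\eqref{eq:transfer} gives
$\tau_r+k-\tau_i\le m$. Since the boxes agree, $\tau_n<\tau_r+k$. Hence
$\tau_n-\tau_i<m$.
\end{proof}

\noindent\textbf{The symbolic game.}
A box identifies a region within a chain. By induction, the skeleton of a
finite run therefore determines its last state, stack and region. So it
determines which pairs $(\delta,b)$ are \emph{enabled}, meaning that there is a
cell with box $b$ and that $\delta$ can be taken at some, equivalently every,
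time in it.

The \emph{symbolic game} is the letter game obtained from $G(\A,W)$ by
replacing times by boxes. Controller proposes an enabled controllable pair
$(\delta,b)$, or passes if some uncontrollable pair is enabled. Environment
answers with the proposal or with an enabled uncontrollable pair
$(\delta',b')$, where $b'\le b$ unless she passed. The first player to break
these rules loses. A word on which nobody breaks them is \emph{legal}. The
letter of a round consists of both choices, and has the call, return or
internal type of the transition in the answer.

We declare each letter early or late, according to the closure property of $W$.
If $W$ has both properties, we fix one.
\begin{itemize}
\item If $W$ is downward closed, a letter is \emph{early} if Controller made a
proposal and the answer has the proposed box. Otherwise it is \emph{late}.
\item If $W$ is upward closed, a letter is \emph{late} if the answer is
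controllable. Otherwise it is \emph{early}.
\end{itemize}
A run is \emph{canonical} for a legal word $\lambda_0\lambda_1\ldots$ if its
skeleton is the sequence of answers, and each $\tau_n$ is early or late as
$\lambda_n$ is. Such a run can be built move by move. By Lemma~\ref{lem:key},
any two canonical runs for the same word are related by $\sqsubseteq$ in both
directions.

Controller wins a legal word with infinitely many ticks iff the trace of one,
equivalently every, canonical run is in $W$. She wins a legal word with
finitely many ticks iff it has finitely many controllable answers.

\begin{proposition}\label{prop:equiv}
Controller wins $G(\A,W)$ iff she wins the symbolic game.
\end{proposition}
\begin{proof}
In both directions she maintains a real play, with run $\pi$, together with a
symbolic play whose answers form the skeleton of $\pi$. The two plays have the
same ticks and the same controllable moves, so only divergent plays need an
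argument. Let $\pi^*$ be a canonical run for the symbolic play.

Suppose she has a winning strategy in $G(\A,W)$. She passes when it passes, and
proposes $(\delta,b)$ when it proposes $(\delta,t)$, where $b$ is the box of
$t$. She turns a legal answer $(\delta',b')$ into a real move as follows.
\begin{itemize}
\item Let $W$ be downward closed. If the letter is early, then $b'=b$, and she
executes $\delta'$ at time $t$. If it is late, then $\delta'$ is uncontrollable,
and either she passed or the whole cell of $b'$ precedes $t$. She executes
$\delta'$ at a late time of that cell. In every round $\pi^*$ is early or $\pi$
is late, so $\pi^*\sqsubseteq\pi$ by Lemma~\ref{lem:key}.
\item Let $W$ be upward closed. If the letter is late, she executes the
proposal. Otherwise she executes $\delta'$ at an early time of the cell of
$b'$, chosen to be at most $t$ if there was a proposal. In every round $\pi$ is
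early or $\pi^*$ is late, so $\pi\sqsubseteq\pi^*$.
\end{itemize}
All these moves are available to Environment. So the trace of $\pi$ is in $W$,
and hence so is that of $\pi^*$.

Conversely, suppose she has a winning strategy in the symbolic game. She copies
its passes. When it proposes $(\delta,b)$, she proposes $\delta$ at a time in
the cell of $b$, which is early if $W$ is downward closed and late if $W$ is
upward closed. The transition and box of the executed move are a legal answer.
In the downward case, an early letter means that the executed time lies in the
proposed cell and is at most the proposed time. It is therefore early, and
Lemma~\ref{lem:key} gives $\pi\sqsubseteq\pi^*$. In the upward case, a late
letter means that her proposal was executed, so $\pi^*\sqsubseteq\pi$. The trace
of $\pi^*$ is in $W$, and hence so is that of $\pi$.
\end{proof}

Canonical runs are defined in terms of their whole past. Still, a finite
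automaton can follow what any finite set of clocks observes along them.

\begin{lemma}\label{lem:next}
Let $Y$ be a finite set of further clocks, reset at arbitrary positions of a
canonical run for $\lambda_0\lambda_1\ldots$. Let $\rho$ be the region over
$X\cup Y$ after round $n-1$ (the initial region if $n=0$). The region at time
$\tau_n$, before the resets of round $n$, is a function
$\mathit{next}(\rho,\lambda_n)$ of $\rho$ and $\lambda_n$ alone. It is computable
in time polynomial in the number of regions.
\end{lemma}
\begin{proof}
Let $b$ be the box in the answer of $\lambda_n$. The regions on the chain of
$\rho$ whose box over $X$ is $b$ form a segment, which corresponds to the cell
of $\tau_n$. At time $t$, every clock has value $t-\tau_i$ for some $i<n$. So
an early time minimizes the box over $X\cup Y$ within the cell, and a late time
maximizes it. Boxes strictly increase along the chain. Hence
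$\mathit{next}(\rho,\lambda_n)$ is the first region of the segment if
$\lambda_n$ is early, and the last one if it is late.
\end{proof}

The strategy built in Proposition~\ref{prop:equiv} consults all past
timestamps. Lemma~\ref{lem:next} lets us discard all but a bounded number.

\begin{proposition}\label{prop:clocks}
A deterministic pushdown transducer that wins the symbolic game can be
effectively turned into a winning clocked pushdown controller for $G(\A,W)$
with $O(K|X|)$ clocks.
\end{proposition}
\begin{proof}
Let $\pi^*$ be a canonical run for the symbolic play, with timestamps
$\tau^*_i$. For $-1\le i<n$, put $c(i,n)=\cl{\tau^*_n-\tau^*_i}$. Let
$\rho(i,n)$ be the region over $X\cup\{y\}$ in $\pi^*$ after round $n-1$, where
$y$ is a new clock last reset at position $i$. By Lemma~\ref{lem:next},
$\rho(i,n)$ and $\lambda_n$ determine both $c(i,n)$ and $\rho(i,n+1)$. The
region $\rho(n,n+1)$ is the current region over $X$ extended by $y=0$.

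Before round $n$, group the positions $i<n$ according to $\rho(i,n)$. All these
regions extend the same region over $X$, so there are $O(K|X|)$ groups. From one
round to the next, groups may merge but never split, and one position is added.
The \emph{representative} of a group is its least position if $W$ is downward
closed, and its greatest position if $W$ is upward closed. Each representative
is thus a previous representative or the new position.

The controller simulates the transducer and keeps copies of the clocks in $X$.
For each group it has one more clock, reset at the representative in the
\emph{real} run. Its finite control stores the region of each group and the
order of the representatives. This suffices to update the groups and to reuse
clocks that become free. When the transducer proposes $(\delta,b)$, the
controller considers the regions on its own chain whose box over $X$ is $b$. It
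outputs $\delta$ with the first of them in the downward case, and with the last
of them in the upward case.

Let $W$ be downward closed, and let $\pi$ be a resulting run. We prove
$\pi\sqsubseteq\pi^*$ by induction on the rounds. If $\lambda_n$ is late,
Lemma~\ref{lem:key} applies directly. If $\lambda_n$ is early, $\tau_n$ lies in
the proposed cell and is at most the proposed time. It therefore minimizes the
class of every clock of the controller within this cell. Let $t^\circ$ be an
early time of the cell. For a position $i$ with representative $j\le i$,
\[
\cl{\tau_n-\tau_i}\ \le\ \cl{\tau_n-\tau_j}\ =\ \cl{t^\circ-\tau_j}
\ \le\ c(j,n)\ =\ c(i,n).
\]
The second inequality is Lemma~\ref{lem:key}, applied with $t^\circ$ in place of
$\tau_n$. Zero distances agree because the skeletons agree.

If $W$ is upward closed, we prove $\pi^*\sqsubseteq\pi$. Lemma~\ref{lem:key}
covers the early letters. At a late letter the proposal is executed. Taking
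$t^\circ$ late and using $j\ge i$, the same computation holds with both
inequalities reversed. In either case the play is won, as in
Proposition~\ref{prop:equiv}.
\end{proof}

\begin{theorem}\label{thm:aut}
Let $\A$ be a plant and $\B$ a nondeterministic B\"uchi \VPTA, both with natural
constants at most $K$. Suppose that the language $W$ of $\B$ is known to be
downward closed, or known to be upward closed, under $\sqsubseteq$. Then one can
decide whether Controller wins $G(\A,W)$ in time doubly exponential in
\[
N=(|\A|\,|\B|)^{O(1)}\cdot 2^{O(m\log(mK))},
\]
where $m\ge2$ bounds the total number of clocks. If she wins, one can construct
a winning clocked pushdown controller.
\end{theorem}
\begin{proof}
We construct a B\"uchi \VPA\ of size $N$ for the winning language of the
symbolic game. A deterministic \VPA\ finds the first illegal choice, if any. It
simulates the state and stack of $\A$, and keeps the top stack symbol and the
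region over $X$ in its finite control. The conditions on ticks and on
controllable answers are given by B\"uchi automata with a constant number of
states.

It remains to check, on a legal word with infinitely many ticks, whether $\B$
accepts the trace of a canonical run. Let $Y$ be the set of clocks of $\B$. A
\VPA\ simulates the state and stack of $\B$ and keeps a region $\rho$ over
$X\cup Y$. On a letter $\lambda$ whose answer has transition $\delta$, it
chooses a transition of $\B$ that reads the letter of $\delta$ and whose guard
holds in $\mathit{next}(\rho,\lambda)$. It then applies the resets of both
transitions to that region. By Lemma~\ref{lem:next}, its runs correspond to the
runs of $\B$ on the trace of any fixed canonical run. It takes its accepting
states from $\B$.

Unions and intersections of B\"uchi \VPA\ have polynomial size~\cite{AM04}, so
these automata can be combined. Now apply Theorem~\ref{thm:lms} and
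Propositions~\ref{prop:equiv} and~\ref{prop:clocks}.
\end{proof}

The hypothesis on $W$ holds, for example, if all guards of $\B$ are upper
bounds, or all are lower bounds. We now come to the main result.

\begin{theorem}\label{thm:main}
The control problem for one-sided formulas is 3\EXP-complete. For stack-free
plants it is 2\EXP-complete. If Controller wins, one can construct a winning
clocked pushdown controller with $O(K(m+|\varphi|))$ clocks. Here $\varphi$ is
the formula, $m$ is the number of clocks of the plant, and $K\ge1$ bounds all
constants after they have been made natural.
\end{theorem}
\begin{proof}
We first move the global past subformulas into the plant. As in~\cite{DGRR09},
a deterministic timed automaton computes their truth values at each position.
It remembers which of them held at the previous position and which have held at
all. For each of them it has a clock, reset whenever the subformula holds. Take
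the product of the plant with this automaton, and record the truth values in
fresh propositions. The moves of the product correspond bijectively to those of
the plant. The size grows by a factor $2^{O(|\varphi|)}$, and $O(|\varphi|)$
clocks are added.

After its global past subformulas are replaced by the fresh propositions,
$\varphi$ is a deadline or delay formula of \ECNTL\ or \NMITL. Its set of models
is monotone by Lemma~\ref{lem:mono}, and is accepted by the \VPTA\ of
Theorem~\ref{thm:bmp}. The number $N$ in Theorem~\ref{thm:aut} is singly
exponential in the input, which gives the 3\EXP\ bound.
Proposition~\ref{prop:clocks} gives the controller, which also simulates the
deterministic components added to the plant. Its construction involves only
the product and the constants of $\varphi$.

If the plant is stack-free, all symbolic letters are internal. The \VPA\ is then
a B\"uchi word automaton of exponential size. Determinization yields a parity
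game with doubly exponentially many vertices and exponentially many priorities,
which is solvable in doubly exponential time.

For the lower bounds, turn an untimed turn-based game into a plant by adding a
clock that every transition tests for equality with $1$ and resets. Untimed
formulas are one-sided. Games with \CARET\ objectives on visibly pushdown systems
are 3\EXP-hard~\cite{LMS04}, and finite games with \LTL\ objectives are
2\EXP-hard~\cite{Ros92}.
\end{proof}

The reduction does not require a \VPTA\ for the specification. Consider \MSO\
over the positions of a timed word, with the order, the propositions, the
matching relation, and \emph{distance atoms} $|\tau_x-\tau_y|\prec k$, where
$x,y$ are arbitrary position variables and $k\in\mathbb N$. Formulas are built
with $\vee,\wedge,\neg,\exists,\forall$. A sentence is \emph{one-sided} if all
its distance atoms lie under an even number of negations, or all lie under an
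odd number.

\begin{theorem}\label{thm:mso}
The control problem for one-sided \MSO\ sentences is decidable. If Controller
wins, one can construct a winning clocked pushdown controller.
\end{theorem}
\begin{proof}
Let $K$ bound all constants. If $w\sqsubseteq w'$, every instance of a distance
atom that holds in $w'$ holds in $w$, and the other atoms are unchanged. So the
set of models is $K$-monotone.

By Lemma~\ref{lem:next}, with one further clock reset at position $i$, a finite
automaton computes $\cl{\tau^*_j-\tau^*_i}$ for a canonical run when it reads a
legal word in which the positions $i<j$ are marked. Hence each distance atom,
evaluated on the canonical run, is definable by an untimed \MSO\ formula over
the symbolic word. The symbolic word and the canonical trace have the same
positions and the same matching relation, and the symbolic letters determine
the propositions.

Substituting these definitions into the specification gives an untimed \MSO\
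sentence with the matching relation. Such a sentence can be effectively
translated into a B\"uchi \VPA~\cite{AM04}. Use this \VPA\ in place of the one
that simulates $\B$ in the proof of Theorem~\ref{thm:aut}.
\end{proof}

\section{Two-sided formulas}

A \emph{test} is an operator $M_I$ or $\neg M_I$, where $M$ is one of
$\rhd^{\gl},\rhd^{\ab},\lhd^{\ab},\lhd^{\ca}$. It is a \emph{deadline test}
(resp., a \emph{delay test}) if applying it to a proposition gives a deadline
formula (resp., a delay formula). For a set $T$ of tests, let $\mathcal F(T)$ be
the following fragment of \ECNTL. Its atoms are the global past formulas and the
tests of $T$ applied to propositions. It is closed under $\wedge$, $\vee$, the
untimed modalities and their duals.

\begin{theorem}\label{thm:dich}
If $T$ contains only deadline tests or only delay tests, the control problem for
$\mathcal F(T)$ is 3\EXP-complete. Otherwise it is undecidable, already for one
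fixed formula with two occurrences of timed modalities, and for turn-based
plants whose constants are multiples of $1/3$.
\end{theorem}

In the first case all formulas of $\mathcal F(T)$ are one-sided, and
$\mathcal F(T)$ contains \CARET\ in negation normal form. So
Theorem~\ref{thm:main} and its lower bound apply.

In the second case, $T$ contains a test $T_1$ that is not a deadline test and a
test $T_2$, possibly the same one, that is not a delay test. By
Definition~\ref{def:sided},
\begin{itemize}
\item $T_1$ is some $M_I$ with $\inf I\ge1$, or some $\neg M_I$ with
$1\le\sup I<\infty$;
\item $T_2$ is some $M_I$ with $1\le\sup I<\infty$, or some $\neg M_I$ with
$\inf I\ge1$.
\end{itemize}
Call the endpoint singled out here the \emph{edge} of the test. We multiply all
constants by $3$, so that both edges are at least $3$, and build a plant with
natural constants.

We reduce from the halting problem for deterministic \emph{queue machines}.
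Such a machine has finitely many states and starts with a given queue of length
at least $2$. In each step it removes the first letter. Depending on this letter
and on its state, it changes state and appends a non-empty word. It is
undecidable whether the machine reaches its halting state, since it can simulate
a Turing machine by rotating the configuration through the queue. We assume that
the initial state is not halting.

In the plant, moves are internal and take no time unless stated otherwise. The
propositions $b,e_1,e_2,\halt$ hold only where indicated. After $e_1$, $e_2$ or
$\halt$, the plant enters a sink with an unguarded controllable loop, in which
Controller can let time diverge.

\medskip\noindent\textbf{The simulation.}
To \emph{write} a letter, Controller makes a call after a positive delay of her
choice, followed at once by an internal event labelled $b$. The $j$th write puts
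\emph{item $j$} on the stack, at a time $s_j$. The \emph{tag} of the item records
the letter, the parity of $j$, and whether $j=1$. The plant keeps the tag of the
top item in its state, and the other tags on the stack.

Controller writes the initial queue and then, after a positive delay, makes a
start event at a time $t_0<1$. For $n=1,2,\ldots$ the play continues as follows.
\begin{enumerate}
\item After a positive delay, at a time $t_n<t_{n-1}+1$, Controller performs
\emph{read $n$} by announcing a letter. Nothing is popped.
\item Environment either \emph{challenges} the read or accepts it.
\item If he accepts, the state of the machine is updated according to the
announced letter, and Controller writes the prescribed word. If the new state is
halting, she emits $\halt$.
\end{enumerate}
Put $u_n=t_n-1$. The sequences $(s_j)$ and $(u_n)$ are strictly increasing, and
$u_0<s_1$. At least $n+1$ items exist at read $n$. The intention is that $u_n$
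separates the items already read from the others, that is, $s_n<u_n<s_{n+1}$. Two
clocks are reset alternately at $t_0,t_1,\ldots$. During a challenge of read $n$,
guards can therefore compare the current time with $u_n+k$ and with $u_{n-1}+k$,
for any integer $k\ge1$.

\medskip\noindent\textbf{Comparing an item with a time.}
Suppose the play is at time $t_n$, the top item was written at time $s$, and
$u\in\{u_{n-1},u_n\}$. We define gadgets $\Before(u)$ and $\After(u)$, which use
$T_i$ for $i=1$ and $i=2$ respectively. Each consists of one internal event
$e_i$, at a time $t$ chosen by one of the players. This player is Controller if
$T_i=M_I$, and Environment if $T_i=\neg M_I$. Let $k$ be the edge of $T_i$. The
guard is $t<u+k$ if the edge was chosen as $\inf I$, and $t>u+k$ if it was chosen
as $\sup I$. Either guard can be met, because $t_n<u+2$ and $k\ge3$.

The specification is $\Diamond^{\gl}\halt\vee\alpha_1\vee\alpha_2$, where
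\[
\alpha_i=
\begin{cases}
\Diamond^{\gl}(e_i\wedge T_i\,\call) & \text{if $T_i$ uses }\lhd^{\ca},\\
\Diamond^{\gl}(e_i\wedge T_i\,b) & \text{if $T_i$ uses }\lhd^{\ab},\\
\Diamond^{\gl}(b\wedge\Diamond^{\ab}e_i\wedge T_i\,e_i)
 & \text{if $T_i$ uses }\rhd^{\gl}\text{ or }\rhd^{\ab}.
\end{cases}
\]
The caller of the event $e_i$ is the call of the top item, and the only $b$ on
its abstract path is that of the top item. So in each case the test measures
$t-s$. The player who chooses $t$ wins the gadget iff the guard allows a choice
with $t-s\in I$.

With the guard $t<u+\inf I$, this is impossible if $s\ge u$. It is possible if
$t_n-3\le s<u$: take $t=s+d$ with $d\in I$ close enough to $\inf I$, and note that
$t\ge t_n$. With the guard $t>u+\sup I$, it is possible exactly when $s>u$. Going
through the two possible forms of $T_1$ and of $T_2$, we obtain:
\begin{enumerate}
\item[(G1)] if $t_n-3\le s<u$, Controller wins $\Before(u)$ and loses $\After(u)$;
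\item[(G2)] if $s>u$, Controller wins $\After(u)$ and loses $\Before(u)$.
\end{enumerate}
The outcome for $s=u$ depends on the tests. The parities in the tags will make it
irrelevant.

\medskip\noindent\textbf{The challenge.}
In a challenge of read $n$, Controller repeatedly either \emph{skips} or
\emph{selects} the top item. She may not skip item~$1$. She may select an item
only if its tag shows the announced letter and the parity of $n$.
\begin{itemize}
\item After a skip, Environment either starts $\After(u_n)$, or pops the item and
lets her continue.
\item After a selection, he either starts $\Before(u_n)$, or pops the item and
starts $\Before(u_{n-1})$ on the item below. The second option is absent for
item~$1$.
\end{itemize}
The plant is turn-based, and Environment always has a move in his states.

\medskip\noindent\textbf{Correctness.}
Suppose the machine halts. Controller announces the correct letters and
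maintains $s_n<u_n<s_{n+1}$ for $n\ge1$, as follows. For $n\ge0$, the inequality
$u_n<s_{n+1}$ says that $t_n<s_{n+1}+1$. So she can finish the writes that follow
time $t_n$ before time $s_{n+1}+1$. She then chooses
\[
s_{n+1}+1\ <\ t_{n+1}\ <\ \min(s_{n+2},t_n)+1 .
\]
This is possible because item $n+1$ was written before $t_n$, and item $n+2$ has
now been written too. If read $n$ is challenged, she skips the items above $n$ and
selects item $n$. She wins $\After(u_n)$ on the skipped items by (G2). She wins
$\Before(u_n)$ on item $n$ by (G1), since $t_n-2<u_{n-1}<s_n<u_n$. For $n\ge2$ she
wins $\Before(u_{n-1})$ on item $n-1$, since $t_n-3<u_{n-2}<s_{n-1}<u_{n-1}$. If no
read is challenged, she reaches $\halt$.

Conversely, fix a winning strategy, and consider the play in which Environment
never challenges. It contains $\halt$. Otherwise Controller would be stuck, or
would make infinitely many moves without satisfying the specification. Her
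strategy also wins a challenge of any read of this play. We prove by induction on
$n\ge1$ that read $n$ announces the letter of item $n$, and that
\[
s_n\le u_n\le s_{n+1}.
\]
Recall that $u_0<s_1$. Challenge read $n$, and let $j$ be the item that she selects
if Environment pops all skipped items. She wins every gadget that he can start on
the way.
\begin{itemize}
\item If $j\ge n+2$, then $s_{j-1}>s_n\ge u_{n-1}$. She loses $\Before(u_{n-1})$ on
item $j-1$ by (G2).
\item If $j\le n-2$, then item $n-1$ was skipped, and
$t_n-3<u_{n-2}\le s_{n-1}\le u_{n-1}<u_n$. She loses $\After(u_n)$ on that item by
(G1).
\end{itemize}
Hence $|j-n|\le1$, and the parity forces $j=n$. So the announced letter is correct.
She wins $\Before(u_n)$ on item $n$, so $s_n\le u_n$ by (G2). She wins $\After(u_n)$
on item $n+1$, and $s_{n+1}>u_{n-1}>t_n-2$, so $s_{n+1}\ge u_n$ by (G1). This
completes the induction. The play thus follows the computation of the machine,
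which therefore halts. Theorem~\ref{thm:dich} is proved.\qed

\medskip
Two special cases are worth recording. With $T_1=\neg\lhd^{\ca}_{[0,1]}$ and
$T_2=\lhd^{\ca}_{[0,1]}$, the specification is an implication between two deadline
formulas whose timed modalities all refer to the past. So Theorem~\ref{thm:main}
does not extend to arbitrary deadline guarantees under deadline assumptions.
Moreover, these two tests only inspect the age of the top stack symbol, which a
dense-timed pushdown automaton~\cite{AAS12} can check when it pops. Turn-based
reachability games on those automata are therefore undecidable, although their
stack can be untimed without changing the accepted timed language~\cite{CL15}.

\section{Conclusions}

For fragments of \ECNTL\ generated by tests on propositions, control of \VPTA\ is
decidable exactly when all tests bound time from the same side. Only the global
recorder modality is exempt from this restriction. For one-sided formulas, dense
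time does not raise the complexity of the untimed problem, and the controller needs
no timestamps on its stack.

Our controllers read their clocks exactly, and may have to act within arbitrarily
short time windows. We leave open whether one can decide the existence of a
controller that tolerates some positive timing error. We also leave open the exact
complexity of control for a fixed one-sided formula.

\end{document}
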